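# Synchronous Simulated Annealing for Blurred Images in Compound Gauss Markov Random Fields: A Counterexample and a Globally Convergent Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compound Gauss Markov random fields allow a blurred image to be restored without smoothing its edges, but they lead to a nonconvex maximum *a posteriori* (MAP) problem. Molina, Katsaggelos, Mateos, Hermoso and Segall proposed a modified simulated annealing (MSA) algorithm for it. Their main theorem gives convergence to local MAP estimates, and they conjectured that the limit is global.

In this paper we disprove the conjecture for every invertible periodic blur with a nonnegative normalized kernel, all variances, and all prior parameters $0<\phi\le 1/4$, $\beta>0$. On an open set of observed images, MSA converges to a nonglobal maximum under every sufficiently slow nonincreasing cooling schedule. We then change the covariance of the injected noise, which costs one more convolution per sweep. For every observed image, the corrected algorithm converges in law to an explicit distribution over the global MAP estimates, provided that the temperature decreases to zero and $T_k\ge C_T/\log(1+k)$ with $C_T$ above a critical depth. This threshold is optimal when the MAP estimate is unique, and we bound it independently of the observed image.

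**Keywords:** Image restoration, Compound Gauss-Markov Random Fields, Simulated Annealing, synchronous updating, global convergence.

## 1 Introduction

The restoration of an image $f$ from a blurred and noisy observation $g$ requires a prior that smooths within regions and not across their borders. A compound Gauss Markov random field (CGMRF) achieves this with a hidden line process, as in Geman and Geman [1] and Blake and Zisserman [2]. The posterior then has many local maxima, and simulated annealing (SA) is the classical way to look for a global one.

For finitely many gray levels, Geman and Geman [1] proved convergence under logarithmic cooling. Hajek [3] found the optimal cooling constant on finite spaces, and Holley and Stroock [4] approached it through spectral gaps. Jeng and Woods [5] treated continuous intensities without blur. For continuous intensities with blur, Geman and Yang [6] and Prévost et al. [7] proposed schemes that redraw the whole image with Fourier transforms or an inner minimization.

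Molina et al. [8] introduced the MSA algorithm, which moves all pixels at once by a damped step and adds independent noise to each. Their main theorem ([8], Theorem 2) states that under logarithmic cooling its law converges to a distribution over local MAP estimates. They conjectured that this distribution is carried by the global maxima. A multichannel extension appears in [9].

Synchronous updating is known to alter equilibrium distributions (Younes [10]). For spin systems it can also alter the minimizers selected by annealing (Trouvé [11], Fukushima-Kimura and Sakai [12]). For a single Gaussian, parallel updates with independent noise give the wrong covariance (Bărbos et al. [13]), and Fox and Parker [14] identified the noise that makes a linear iteration exact. These results do not decide the conjecture. For fixed lines MSA has the correct mean, and its error in the covariance vanishes with the temperature.

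In this paper we show that this error nevertheless changes the limit. The conjecture fails for every invertible blur and every choice of parameters in the model of Sect. 2 (Theorem 2). With corrected noise and a sufficiently slow nonincreasing schedule, "local" can be replaced by "global" in the theorem of [8]. We also identify the limit law and the critical cooling constant (Theorem 4).

Sect. 2 fixes the model. Sect. 3 recalls MSA and shows that, for almost every $g$, approaching the local maxima needs no lower bound on the temperature. Sect. 4 states the counterexample and Sect. 5 the corrected algorithm. Sect. 6 works out an example and Sect. 7 concludes. The proofs are in the Appendix and do not use the theorem of [8].

## 2 Notation and Model

### 2.1 Bayesian Model

Images are vectors on an $n\times n$ toroidal lattice, with $n\ge3$ and $p=n^2$ pixels. There are $m=2p$ line sites $e=[i,j]$, one for each pair of neighbors. We define $u_e$ by $u_e^Tf=f(i)-f(j)$. The line at $e$ is active if $l(e)=1$ and inactive if $l(e)=0$.

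The blur $D$ is block circulant, with nonnegative coefficients summing to one. The noise and prior variances are $\sigma_{\rm n}^2$ and $\sigma_{\rm w}^2$. Throughout, $\beta>0$ and $0<\phi\le1/4$, and $D$ is invertible if $\phi=1/4$. The values $-1/4<\phi\le0$, also allowed in [8], give a single local maximum and are left aside.

Multiplying both variances by a constant and dividing the temperature by it changes nothing below. We therefore assume $\sigma_{\rm n}^{-2}+\sigma_{\rm w}^{-2}=1$ and put
$$\rho=\sigma_{\rm w}^{-2},\qquad \gamma=\rho\phi,\qquad \tau=\sqrt{\beta/\phi},\qquad \kappa=\gamma\tau^2/2 .$$
The posterior of [8] is proportional to $e^{-U}$, where
$$U(f,l)=\tfrac12(f-h)^TA(f-h)+\sum_e\Big[\tfrac\gamma2(u_e^Tf)^2(1-l(e))+\kappa\, l(e)\Big]+\text{const},\tag{1}$$
$$A=\rho(1-4\phi)I+(1-\rho)D^TD,\qquad h=(1-\rho)A^{-1}D^Tg .$$
We choose the constant so that $\min U=0$.

Let $A_l=A+\gamma\sum_e(1-l(e))u_eu_e^T$ and $f^l=A_l^{-1}Ah$. Then
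$$U(f,l)=W(l)+Q(f,l),\qquad Q(f,l)=\tfrac12(f-f^l)^TA_l(f-f^l),$$
where $W(l)=\min_fU(f,l)$. We also write $V(f)=\min_lU(f,l)$.

We have $0\prec A\preceq(1-4\gamma)I$ and $A_l\preceq(1+4\gamma)I\prec2I$. Hence there is $\theta\in(0,1)$ such that $M_l=I-A_l$ satisfies $\|M_l\|\le\theta$ for all $l$.

### 2.2 Local and Global MAP Estimates

As in [8], $(f^l,l)$ is a *local MAP estimate* if $l$ minimizes $U(f^l,\cdot)$. This means that $|u_e^Tf^l|\le\tau$ at inactive lines and $|u_e^Tf^l|\ge\tau$ at active ones. It is *strict* if all these inequalities are strict. Since $f^l$ is linear in $g$, all local MAP estimates are strict when $g$ lies outside a finite union of hyperplanes.

The *global* MAP estimates are the pairs $(f^l,l)$ with $l\in\mathcal G=\{l:W(l)=0\}$. They are strict for every $g$. Otherwise, flipping a tied line would give a second minimizer with the same image. Both gradients in $f$ would then vanish, although they differ by $\pm\gamma\tau u_e$.

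## 3 MAP Estimation Using the MSA Algorithm

Let $T_k>0$ be the temperature of sweep $k$, and let $\zeta_k$ be independent standard Gaussian vectors.

**Algorithm 1 (MSA procedure [8]).** *Choose $(f_0,l_0)$ and repeat for $k=1,2,\dots$:*

1. *Draw the lines $l_k(e)$ independently, giving the values $0$ and $1$ the weights $\exp[-\gamma(u_e^Tf_{k-1})^2/2T_k]$ and $\exp[-\kappa/T_k]$.*
2. *With $\Sigma_l$ the diagonal part of $2I-A_l$, set*
$$f_k=f_{k-1}-\nabla_fU(f_{k-1},l_k)+\sqrt{T_k}\,\Sigma_{l_k}^{1/2}\zeta_k .\tag{2}$$

This is (16)–(19) of [8] in matrix form. Indeed, the damping weight $\omega$ at pixel $i$ is $1-(A_l)_{ii}$, so the variance there is $T(1-\omega^2)/(A_l)_{ii}=T(2-(A_l)_{ii})$. Given $l_k=l$, the mean in (2) is $f^l+M_l(f_{k-1}-f^l)$.

The first result shows that slow cooling plays no part in approaching the set of local maxima.

**Theorem 1.** *Suppose that*

1. *all local MAP estimates are strict, as is the case for almost every $g$;*
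2. *$T_k\to0$, at any speed and not necessarily monotonically.*

*Then, from any start and for every $\varepsilon>0$, the probability that $(f^{l_k},l_k)$ is a local MAP estimate and $\|f_k-f^{l_k}\|\le\varepsilon$ tends to one.*

The purpose of slow cooling is therefore to select among the local maxima. We show next that MSA can select the wrong one.

## 4 Failure of the MSA Solution to Be Global

With the lines fixed, (2) preserves the conditional posterior $\mathcal N(f^l,TA_l^{-1})$ exactly when
$$\Sigma_l=A_l^{-1}-M_lA_l^{-1}M_l=2I-A_l .\tag{3}$$
MSA keeps only the diagonal of this matrix. The resulting error depends on $l$, so different maxima are in effect held at different temperatures. Escape rates are exponential in the inverse temperature, and a small mismatch can outweigh a difference in energy.

**Theorem 2.** *Suppose that there is a line site $e$ such that $Du_e\ne0$ and no other $Du_{e'}$ is a multiple of $Du_e$. This holds whenever $D$ is invertible.*

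*Then there are $H>0$ and a nonempty open set of observed images with the following properties. There are exactly two local MAP estimates, $(f^0,l^0)$ and $(f^1,l^1)$, and $W(l^0)<W(l^1)$. For every start and every nonincreasing schedule $T_k\to0$:*

1. *If $\sum_ke^{-H/T_k}=\infty$, in particular if $T_k\ge H/\log(1+k)$, then MSA converges in probability to the nonglobal estimate $(f^1,l^1)$.*
2. *Otherwise, with positive probability, $l_k=l^1$ for all large $k$.*

Thus the conjecture of [8] is false, and on these images no nonincreasing schedule $T_k\to0$ makes MSA converge to the MAP estimate.

## 5 The Corrected Simulated Annealing Algorithm

Equation (3) suggests keeping the whole matrix. For fixed lines this gives the Richardson sampler of Fox and Parker [14], and in our model its noise is cheap to generate.

Define $\bar u_e$ by $\bar u_e^Tf=f(i)+f(j)$, and let $n_l(i)\le4$ count the inactive lines around pixel $i$. Then
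$$2I-A_l=(1-\rho)(2I-D^TD)+\gamma\sum_e(1-l(e))\bar u_e\bar u_e^T+\operatorname{diag}\big(\rho+4\gamma-2\gamma n_l(i)\big).\tag{4}$$
All three terms are positive semidefinite. The first is the covariance of white noise passed through a fixed circulant filter. The second requires one normal variable per inactive line, added to both of its pixels. The third is diagonal.

**Algorithm 2 (CSA procedure).** *Run Algorithm 1 with $\Sigma_l=2I-A_l$, generating the noise as the sum of three independent terms according to (4).*

All pixels are still updated at once, and no linear system is solved. The cooling constant is governed by the following quantity.

**Definition 3.** Let $S(l,l')=\min_f\max\{U(f,l),U(f,l')\}$. Let $\hat S(l,l')$ be the minimum, over finite chains of line configurations from $l$ to $l'$, of the largest value of $S$ on a link. In particular $\hat S(l,l)=W(l)$. The *critical depth* is
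$$d^*=\max_{l}\ \max_{l^*\in\mathcal G}\ \big[\hat S(l,l^*)-W(l)\big].$$

The set $\{V\le a\}$ is the union of the compact convex sets $\{U(\cdot,l)\le a\}$. Hence $\hat S(l,l')$ is the least $a\ge\max\{W(l),W(l')\}$ for which this set connects $f^l$ to $f^{l'}$. When the MAP estimate is unique, $d^*$ is the depth of the deepest nonglobal well of $V$, as in Hajek [3].

**Theorem 4.** *Let $g$ and the start be arbitrary, and run CSA with a nonincreasing schedule $T_k\to0$.*

1. *Suppose that $\sum_ke^{-H/T_k}=\infty$ for some $H>d^*$. This holds if $T_k\ge C_T/\log(1+k)$ with $C_T>d^*$. Then the law of $(f_k,l_k)$ converges weakly to the distribution $\mathrm p_0$ on the global MAP estimates given by*
$$\mathrm p_0(f^l,l)=\frac{(\det A_l)^{-1/2}}{\sum_{l'\in\mathcal G}(\det A_{l'})^{-1/2}},\qquad l\in\mathcal G .$$
2. *Suppose that $\sum_ke^{-H/T_k}<\infty$ for some $0<H<d^*$. Then there is a set $\mathcal B$ of line configurations, with $\mathcal G\not\subseteq\mathcal B$, such that with positive probability $l_k\in\mathcal B$ for all large $k$. In particular, if the MAP estimate is unique, CSA does not converge to it.*

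The weights in $\mathrm p_0$ are those of Laplace's method (Hwang [15]). For invertible $D$ the MAP estimate is unique for almost every $g$, because $W(l)-W(l')$ is a nonzero polynomial in $g$ when $l\ne l'$.

The cooling constant obtained in [8] depends on $g$. The following bounds do not, so they are unaffected by the dynamic range of the image.

**Proposition 5.** *For every $g$ we have $d^*\le m\kappa$, which is $\beta p/\sigma_{\rm w}^2$ before normalization. Moreover,*
$$d^*\le(2n+2)(\Lambda^2\mu+2\kappa)+4\kappa,\qquad \Lambda=8\gamma\tau\|A^{-1}\|_\infty,\qquad \mu=\sum_jA_{ij}|i-j|_1 ,$$
*where $\|\cdot\|_\infty$ is the largest absolute row sum and $|i-j|_1$ is the lattice distance. For fixed parameters with $\phi<1/4$ and a fixed finitely supported blur, $d^*=O(\sqrt p)$ uniformly in $g$.*

## 6 Test Example

The mechanism of Theorem 2 can be seen in closed form. Take $D=I$, $\sigma_{\rm n}=\sigma_{\rm w}$ and $\phi=1/5$, so that $A=\frac35I$ and $\gamma=\frac1{10}$. Suppose that high contrast keeps every line active except possibly $e$. The difference $u_e^Tf$ then follows a scalar autoregression.

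With the line at $e$ active, MSA injects the correct variance $2T(2-\frac35)$ into this difference. With the line inactive it injects $2T(2-\frac7{10})$, whereas (3) requires $2T(2-\frac8{10})$. The smooth solution is thus held at temperature $\frac{13}{12}T$ and the broken one at $T$. When the smooth solution is only slightly better, MSA converges to the broken one and CSA to the smooth one.

The images in Theorem 2 are all close to such a tie. The theorem therefore does not conflict with the good restorations reported in [8].

## 7 Conclusions

We have shown that MSA does not in general converge to a global MAP estimate, for any invertible blur in the model considered. Correlating its noise restores global convergence under nonincreasing logarithmic cooling, with a threshold that is optimal when the MAP estimate is unique. We have not treated the borderline schedule $T_k=d^*/\log(1+k)$, nor determined the limit of MSA for arbitrary data.

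## Appendix: Convergence of the MSA and CSA Procedures

The letters $C,c,\delta$ denote positive constants that may change from line to line. They may depend on the model, the data, the start and $\sup_kT_k$, but not on the sweep number.

### A.1 Preliminary Lemmas and Proof of Theorem 1

The two lemmas below hold for both algorithms, since they use only $0\prec\Sigma_l\preceq2I$.

**Lemma 6.** *Let $T_k\to0$ and $a_k=\mathbb EU(f_k,l_k)$. Then*
$$\mathbb E[U(f_{k-1},l_k)-V(f_{k-1})]\le mT_k,\tag{5}$$
$$a_k\le a_{k-1}-(1-\theta^2)\,\mathbb EQ(f_{k-1},l_k)+CT_k .\tag{6}$$
*The sequences $a_k$ and $\mathbb E\|f_k\|^2$ are bounded. If the law of $l_k$ converges, then $\mathbb E\|f_k-f^{l_k}\|^2\to0$.*

*Proof.* If the two energies at a line site differ by $a\ge0$, the expected excess is at most $ae^{-a/T_k}\le T_k$. This gives (5), and hence $\mathbb EU(f_{k-1},l_k)\le a_{k-1}+mT_k$.

Since $M_l$ commutes with $A_l$, (2) gives $\mathbb EQ(f_k,l_k)\le\theta^2\,\mathbb EQ(f_{k-1},l_k)+2pT_k$. These two inequalities yield (6), and also
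$$a_k\le\theta^2a_{k-1}+(1-\theta^2)\,\mathbb EW(l_k)+CT_k .$$
So $a_k$ is bounded. If $\mathbb EW(l_k)$ converges, then $\limsup a_k\le\lim\mathbb EW(l_k)$, that is, $\mathbb EQ(f_k,l_k)\to0$. □

**Lemma 7.** *Let $(f^l,l)$ be a strict local MAP estimate and let $\varepsilon>0$ be small. If $\|f_{k-1}-f^l\|\le\varepsilon$, then $l_k=l$ and $\|f_k-f^l\|\le\varepsilon$, except with conditional probability at most $Ce^{-\delta/T_k}$.*

*Proof.* On a small ball around $f^l$, every line site prefers the value $l(e)$ by a fixed margin. If $l_k=l$, leaving the ball requires noise of norm greater than $(1-\theta)\varepsilon$. □

*Proof of Theorem 1.* Take $\varepsilon$ so small that Lemma 7 applies to every local MAP estimate. Require also that, for every other $l$, the function $U(\cdot,l)-V$ has a positive lower bound on the $\varepsilon$-ball around $f^l$.

Fix $N$ and sum (6) over the $N$ sweeps ending at $k$. For some $i\in(k-N,k]$ we get $\mathbb EQ(f_{i-1},l_i)\le C/N+o(1)$. By (5) and Markov's inequality, $f_{i-1}$ is within $\varepsilon$ of the image of a local MAP estimate with probability at least $1-C_\varepsilon/N-o(1)$. Apply Lemma 7 to sweeps $i,\dots,k$, let $k\to\infty$, and then let $N\to\infty$. □

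### A.2 Proof of Theorem 2

Write $u=u_e$. Let $l^1\equiv1$, and let $l^0$ differ from $l^1$ only at $e$. The indices $0$ and $1$ refer to these two configurations, so that $A_1=A$ and $A_0=A+\gamma uu^T$. Put $M=M_1$. Both $M$ and $M_0$ are positive definite, because $A_0\preceq(1-2\gamma)I$.

Let $\alpha<1$ be the diagonal entry of $A$, and set
$$\nu=2-\alpha,\quad r=u^TA^{-1}u,\quad q=u^T(2I-A)^{-1}u,\quad w=\sqrt{1+\gamma r},\quad\eta=u^Th .$$
Then $\nu>1$, $1<q<2$, $\Sigma_1=\nu I$ and $\Sigma_0\succeq(\nu-\gamma)I$. The Sherman–Morrison formula gives
$$A_0^{-1}u=\frac{A^{-1}u}{w^2},\qquad(2I-A_0)^{-1}u=\frac{(2I-A)^{-1}u}{1-\gamma q}.\tag{7}$$
With $\eta_0=\eta/w^2$ we also have
$$f^1=h,\quad f^0=h-\gamma\eta_0A^{-1}u,\quad u^Tf^0=\eta_0,\quad W(l^0)-W(l^1)=\tfrac\gamma2\big(\eta^2/w^2-\tau^2\big).\tag{8}$$
So the two energies tie at $\eta=w\tau$.

We use path costs in the manner of Freidlin and Wentzell [16]. Write $x=f-h$ and $y=u^Tf=\eta+u^Tx$. A *step* from $x$ to $x'$ with label $b\in\{0,1\}$ has cost
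$$\tfrac\gamma2\big[(2b-1)(\tau^2-y^2)\big]_++\tfrac12\xi^T\Sigma_b^{-1}\xi,\qquad\xi=x'-Mx+\gamma(1-b)yu .\tag{9}$$
The cost of a path is the sum of the costs of its steps. It depends on $g$ only through $\eta$. Define
$$H_1=\frac{(w-1)^2\tau^2}{\nu(r+q)} .$$
Step 2 below shows that removing the line at $e$ costs essentially at least $H_1$. The next lemma shows that creating it is strictly cheaper.

**Lemma 8.** *Let $\eta=w\tau$. There is $H_0\in(0,H_1)$ such that, for every $x$ and $N$, some finite path from $x$ has cost less than $H_0$ and contains $N$ consecutive labels equal to $1$.*

*Proof.* A step with $\xi=0$ and the better label $b$ is free. It lowers $\min_bU(f,l^b)$ by at least $(1-\theta^2)Q(f,l^b)$. Free steps therefore come arbitrarily close to $f^0$ or $f^1$. At arbitrarily small cost we can then move to any point sufficiently close to that image. At $f^1$ we have $y=w\tau>\tau$, so we can remain there for free with label $1$. It remains to leave $f^0$, where $\eta_0=\tau/w$.

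Let $z$ be a positive function of $A_0$ applied to $u$, scaled so that $u^Tz=\tau-\eta_0=(w-1)\eta_0$. Follow the images $f^0+M_0^az$ with label $0$, letting $a$ decrease from a large value to $0$. Since $0\prec M_0\prec I$, we have $\eta_0\le y\le\tau$ along the way, so the first term of (9) vanishes. The noises are $\xi=(I-M_0^2)M_0^az$. Hence the cost is at most
$$\Phi(z)=\frac{z^T(I-M_0^2)z}{2(\nu-\gamma)} .$$

We arrive at $x^*=z-\gamma\eta_0A^{-1}u$, where $y=\tau$. Continue with label $1$ and $\xi=0$. All these steps are free provided that
$$-u^T(I-M^a)x^*\ge0\quad\text{for all }a\ge0,\tag{10}$$
because the left side is $y-\tau$ after $a$ steps. It therefore suffices to find $z$ with $\Phi(z)<H_1$ that satisfies (10).

Let $\lambda\in(0,1)$ be a random eigenvalue of $A$, distributed according to the spectral measure of $u/\sqrt2$. Then $q-1=\mathbb E[\lambda/(2-\lambda)]$. Put
$$X_a=u^T(I-M^a)A^{-1}u=2\sum_{0\le a'<a}\mathbb E(1-\lambda)^{a'},$$
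$$Y_a=u^T(I-M^a)(2I-A)^{-1}u=2\sum_{0\le a'<a}\mathbb E\Big[(1-\lambda)^{a'}\frac\lambda{2-\lambda}\Big].$$
A nonincreasing and an increasing function of $\lambda$ have nonpositive covariance. Hence $0\le Y_a\le(q-1)X_a$.

*Case 1: $w(q-1)\le1$.* Take $z$ proportional to $2(I-M_0^2)^{-1}u=A_0^{-1}u+(2I-A_0)^{-1}u$. By (7),
$$z=\frac{(w-1)\eta_0}{r+q}\Big[(1-\gamma q)A^{-1}u+w^2(2I-A)^{-1}u\Big],\qquad\Phi(z)=H_1\,\frac{\nu(1-\gamma q)}{\nu-\gamma}.$$
Since $\nu q>1$, we have $\Phi(z)<H_1$. Using $\gamma r=w^2-1$, the left side of (10) equals
$$\gamma\eta_0X_a-\frac{(w-1)\eta_0}{r+q}\big[(1-\gamma q)X_a+w^2Y_a\big]\ \ge\ \frac{w\eta_0X_a}{r+q}\Big[(w-1)\big(1-w(q-1)\big)+\gamma q\Big]\ \ge\ 0 .$$

*Case 2: $w(q-1)>1$.* The entries of $A$ are nonnegative, so $q-1\le\mathbb E\lambda=u^TAu/2\le\alpha$. Thus $w\alpha>1$.

We claim that $\alpha<1/2$. The rows of $A$ sum to $1-4\gamma$. Hence $4\gamma\le1-\alpha$, and by Gershgorin's theorem $A\succeq(2\alpha-1+4\gamma)I$. If $\alpha\ge1/2$, then
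$$\gamma r\le\frac{2\gamma}{2\alpha-1+4\gamma}\le\frac{1-\alpha}{2\alpha},\qquad\text{so}\qquad w^2\alpha^2\le\frac{\alpha(1+\alpha)}2<1,$$
which is a contradiction. Therefore $\alpha<1/2$, and so $\nu>3/2$, $w>2$ and $\gamma r>3$.

Take $z=(w-1)\eta_0A^{-1}u/r$, which is proportional to $A_0^{-1}u$. The left side of (10) is $(w-1)\tau X_a/r\ge0$. Moreover,
$$\frac{\Phi(z)}{H_1}=\frac{(1-\gamma-1/r)(1+q/r)}{1-\gamma/\nu}<\frac{1-\gamma+(q-1)/r}{1-\gamma/\nu}<\frac{1-2\gamma/3}{1-\gamma/\nu}<1 .\qquad\square$$

Now fix $H_0<H<H'<H_1$ and write $x_k=f_k-h$.

**Step 1: A ball that does not depend on the data.** Define $\tau'>\tau$ by $\gamma(\tau'^2-\tau^2)/2=H'$. Call sweep $k$ *regular* if $T_k\|\zeta_k\|^2\le4H'$ and $|u_{e'}^Tf_{k-1}|\le\tau'$ at every site with $l_k(e')=0$. Given the past, a sweep is irregular with probability at most $(2^{p/2}+m)e^{-H'/T_k}$.

By (1) and (2), a regular sweep satisfies
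$$\|x_k\|\le\theta\|x_{k-1}\|+K,\qquad K=\sqrt2\,m\gamma\tau'+\sqrt{8H'} .$$
Let $R=2K/(1-\theta)$ and $B=\{\|x\|\le R\}$. This ball does not depend on $g$, and regular sweeps preserve it.

The $x_k$ are tight by Lemma 6, and any fixed number of sweeps preceding $k$ are regular with probability tending to one. Hence $\mathbb P(x_k\in B)\to1$. A local MAP estimate is a fixed point of a regular sweep without noise, so it also has $x\in B$.

**Step 2: Removing the line is unlikely.** Let $F_i$ be the event that $x_i\in B$, $l_{i+1}=\dots=l_{i+N}=l^1$ and $l_{i+N+1}(e)=0$. We show that, for a large fixed $N$ and all $\eta$ near $w\tau$,
$$\mathbb P(F_i\mid\text{first }i\text{ sweeps})\le e^{-H'/T_{i+1}} .\tag{11}$$

Put $v=\nu\,u^T(I-M^2)^{-1}u=\nu(r+q)/2$ and $\chi=(w-1)\tau/v$. Since $\gamma v\ge(w^2-1)/2\ge w-1$, we have $\chi\le\gamma\tau$. Suppose that $u^Tf_{i+N}=y$. Then the probability that $l_{i+N+1}(e)=0$ is at most $e^{-\chi(y-\tau)/T_{i+1}}$. This is trivial for $y\le\tau$, and for $y>\tau$ it follows from $\frac\gamma2(y^2-\tau^2)\ge\gamma\tau(y-\tau)$.

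When $l_{i+1}=\dots=l_{i+N}=l^1$, the value $u^Tf_{i+N}$ coincides with
$$\tilde y=\eta+u^TM^Nx_i+\sum_{a=1}^N\sqrt{\nu T_{i+a}}\;u^TM^{N-a}\zeta_{i+a}.$$
Given $x_i\in B$, this variable is Gaussian, with mean at least $\eta-\sqrt2\theta^NR$ and variance at most $vT_{i+1}$. The left side of (11) is thus at most
$$\mathbb E\,e^{-\chi(\tilde y-\tau)/T_{i+1}}\le\exp\Big\{-\big[\chi(\eta-\tau-\sqrt2\theta^NR)-\chi^2v/2\big]\big/T_{i+1}\Big\}.$$
The bracket tends to $H_1$ as $N\to\infty$ and $\eta\to w\tau$. This proves (11), and we fix $N$.

**Step 3: Choice of the data, and creation of the line.** The cost (9) is continuous in $\eta$ and in the points of the path, and any path can be prolonged for free. By Lemma 8 and compactness of $B$, there are $N'$, $\varepsilon>0$ and $R'\ge R$ such that, if $|\eta-w\tau|<\varepsilon$, every $x\in B$ starts a tube of paths of length $N'$ with these properties:

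- the labels are fixed and contain $N$ consecutive ones;
- each later point ranges over a ball of radius $\varepsilon$ inside $\{\|x\|\le R'\}$;
- every path in the tube costs less than $H_0$.

Decrease $\varepsilon$ so that (11) holds as well, and consider the images $g$ with
$$\max\{\tau,w\tau-\varepsilon\}<\eta<w\tau,\qquad|u_{e'}^Th|>\tau'+\sqrt2R'\quad(e'\ne e).\tag{12}$$
This set is open. To see that it is nonempty, note that $u_{e'}^Th=(1-\rho)(A^{-1}Du_{e'})^Tg$. By the hypothesis on $D$, we can choose $g$ with a prescribed $\eta$. We can then add a large multiple of a vector that is annihilated by the functional for $e$ and by none of the others.

Assume (12). If $\|x\|\le R'$, then $|u_{e'}^Tf|>\tau'$ for all $e'\ne e$. So a regular sweep from $B$ selects $l^0$ or $l^1$, and these are the only candidates for local MAP estimates. By (8), both are strict local MAP estimates and $W(l^0)<W(l^1)$.

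Inside a tube, every line other than $e$ is active with probability at least $1/2$. The transition density of a step is therefore at least $c\,e^{-\text{cost}/T}$. Integrating over the tube gives, for $x_i\in B$,
$$\mathbb P\big(\text{sweeps }i+1,\dots,i+N'\text{ contain }N\text{ consecutive }l^1\mid\text{first }i\text{ sweeps}\big)\ge c\,e^{-H_0/T_{i+N'}} .\tag{13}$$

**Step 4: Conclusion.** Suppose that $\sum e^{-H/T_i}=\infty$. For large $k$, let $j$ be the largest index with $\sum_{i=j+1}^ke^{-H/T_i}\ge1$. This sum is at most $2$, and $j\to\infty$ with $k$.

Call the window $(j,k]$ *bad* if $x_j\notin B$, if it contains an irregular sweep, or if some $F_i$ with $j\le i<k-N$ occurs. By Steps 1 and 2, the window is bad with probability at most
$$o(1)+C\sum_{i=j+1}^ke^{-H'/T_i}\le o(1)+2Ce^{-(H'-H)/T_{j+1}}\to0 .$$

Divide the window into complete blocks of length $N'$, ending at the times $j+aN'$. Since $T$ is nonincreasing,
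$$N'\sum_ae^{-H/T_{j+aN'}}\ge1-N'e^{-H/T_{j+1}}\ge\tfrac12$$
for large $k$. Hence $\sum_ae^{-H_0/T_{j+aN'}}\to\infty$. By (13), the probability that every block starts in $B$ and none contains $N$ consecutive $l^1$ tends to zero.

So, with probability tending to one, the window is not bad and contains such a run. In a window that is not bad, the run cannot end. Thus $\mathbb P(l_k=l^1)\to1$, and Lemma 6 gives $f_k\to f^1$ in mean square. This proves part 1.

If $\sum e^{-H/T_i}<\infty$, take $j$ large. With positive probability $x_j$ lies in a small ball around $0$. Given this, Lemma 7 shows that the next $N$ configurations equal $l^1$ with probability at least $3/4$. An irregular sweep after $j$, or an event $F_i$ with $i\ge j$, has total probability at most $1/4$. Hence $l_k=l^1$ for all $k>j$ with conditional probability at least $1/2$. □

### A.3 Proof of Theorem 4

Write $s=1/T$ and $s_k=1/T_k$. Let $\pi_s=Z_s^{-1}e^{-sU}$, and let $P_s$ be the operator of one CSA sweep. Then
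$$\pi_s(l)\propto(\det A_l)^{-1/2}e^{-sW(l)},\qquad\text{so}\qquad\pi_s(l)\le Ce^{-sW(l)} .\tag{14}$$
By (3), both halves of a sweep preserve $\pi_s$. The next lemma uses the path method of Holley and Stroock [4].

**Lemma 9.** *For every $H'>d^*$ there is $c>0$ such that, for $s\ge s_1$ and bounded $\varphi$,*
$$\operatorname{Var}_{\pi_s}(P_s\varphi)\le(1-ce^{-H's})\operatorname{Var}_{\pi_s}(\varphi).$$

*Proof.* Work in $L^2(\pi_s)$ and assume $\pi_s(\varphi)=0$. We have $P_s=LG$, where $L$ is conditional expectation given $f$ and $G$ is the image update. Let $\bar\varphi$ be the conditional expectation of $\varphi$ given $l$.

In an eigenbasis of $A_l$, the update is a product of stationary scalar Gaussian autoregressions with coefficients in $[-\theta,\theta]$. Expansion in Hermite polynomials shows that $G\varphi-\bar\varphi$ is orthogonal to $\bar\varphi$ and that $\|G\varphi-\bar\varphi\|\le\theta\|\varphi-\bar\varphi\|$. Since $L$ is an orthogonal projection,
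$$\mathcal D:=\|\varphi\|^2-\|P_s\varphi\|^2\ge(1-\theta^2)\|\varphi-\bar\varphi\|^2+\|(I-L)G\varphi\|^2 .$$
The triangle inequality now gives $\|(I-L)\bar\varphi\|^2\le C\mathcal D$.

The left side is the mean conditional variance of $\bar\varphi(l)$ given $f$. So for any $l,l'$,
$$C\mathcal D\ge\tfrac12\big(\bar\varphi(l)-\bar\varphi(l')\big)^2\int\min\{\pi_s(f,l),\pi_s(f,l')\}\,df .$$
Put $\varepsilon=H'-d^*$. Restrict the integral to a small ball around the minimizer defining $S(l,l')$ and use $Z_s\le Z_{s_1}$. This bounds it below by $ce^{-s(S(l,l')+\varepsilon)}$.

Fix $l^*\in\mathcal G$. Each $l$ is joined to $l^*$ by a chain of at most $2^m$ links, all with $S\le W(l)+d^*$. Hence
$$\big(\bar\varphi(l)-\bar\varphi(l^*)\big)^2\le Ce^{s(W(l)+H')}\mathcal D .$$
Multiply by $\pi_s(l)$, sum over $l$ and use (14) to obtain $\|\bar\varphi\|^2\le Ce^{sH'}\mathcal D$. Together with $\|\varphi-\bar\varphi\|^2\le C\mathcal D$, this proves the lemma. □

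Put $s_0=s_1/2$ and $t_i=s_i-s_0$. Let $\lambda$ be a probability measure, $0\le\psi\le1$, $U'\ge0$ and $0<t\le t'$. Since $\psi\le\psi^{t/t'}$, Jensen's inequality gives
$$\Big(\int\psi e^{-tU'}d\lambda\Big)^{1/t}\le\Big(\int\psi e^{-t'U'}d\lambda\Big)^{1/t'} .\tag{15}$$

For part 1, let $\varphi$ be a function of the lines alone, with values in $[0,1]$. Given a final time $k$, put $\varphi_k=\varphi$ and $\varphi_{i-1}=P_{s_i}\varphi_i$. For $i<k$ the function $\varphi_i$ depends on $f$ alone. If $\mu_j$ is the law of $(f_j,l_j)$, then $\mathbb E\varphi(l_k)=\mu_j(\varphi_j)$.

**Step 1: The start is forgotten.** Choose $d^*<H'<H$ and let
$$N_i(\psi)=\min_{a\in[0,1]}\int(\psi-a)^2e^{-t_iU}d\pi_{s_0}=\frac{Z_{s_i}}{Z_{s_0}}\operatorname{Var}_{\pi_{s_i}}(\psi).$$
By (15) and Lemma 9, for $i\ge2$,
$$N_{i-1}(\varphi_{i-1})^{1/t_{i-1}}\le N_i(\varphi_{i-1})^{1/t_i}\le\exp\big(-cT_ie^{-H's_i}\big)\,N_i(\varphi_i)^{1/t_i}.$$
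We have $N_k(\varphi_k)\le1$. Also $\sum T_ie^{-H's_i}=\infty$, because $H'<H$. So for each fixed $j\ge1$ the variance of $\varphi_j$ under $\pi_{s_j}$ tends to zero as $k\to\infty$. Since $\mu_j$ is absolutely continuous with respect to $\pi_{s_j}$,
$$\mu_j(\varphi_j)-\pi_{s_j}(\varphi_j)\to0\qquad(k\to\infty).\tag{16}$$

**Step 2: The functions $\varphi_i$ are almost constant near a global estimate.** Let $l\in\mathcal G$, and let $B_l$ be the ball of radius $\varepsilon$ around $f^l$ from Lemma 7. For $i\le k$, let $\omega_i(x)$ be the supremum of $|\varphi_{i-1}(f)-\varphi_{i-1}(f')|$ over $f,f'\in B_l$ with $\|f-f'\|\le x$. Lemma 7 gives three estimates:
$$\omega_k(x)\le Ce^{-\delta s_k},\qquad\omega_i(x)\le\omega_{i+1}(\theta x)+Ce^{-\delta s_i}\ \ (i<k),\qquad\omega_i(x)\le Cx\sqrt{s_i}+Ce^{-\delta s_i}.$$
The first holds because $\varphi$ depends only on the lines. The second follows by driving two copies with the same noise. The third follows from the total variation distance between two Gaussians with the same covariance.

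Let $a\ge0$ be the least integer such that either $i+a=k$, or both $a\ge s_i$ and $T_{i+a}\ge\theta^a$. Apply the second estimate $a$ times, followed by the first or the third. For $s_i\le a'<a$ we have $s_{i+a'}>\theta^{-a'}$. Therefore
$$\omega_i(2\varepsilon)\le C\theta^{s_i/2}+C(s_i+2)e^{-\delta s_i}+C\sum_{a'\ge s_i}\exp(-\delta\theta^{-a'})\le C/s_i ,\tag{17}$$
uniformly in $k$.

**Step 3: The equilibrium is tracked.** By invariance, $\pi_{s_i}(\varphi_i)=\pi_{s_i}(\varphi_{i-1})$. Also $\frac d{ds}\pi_s(\psi)=-\operatorname{Cov}_{\pi_s}(\psi,U)$. Hence
$$\pi_{s_k}(\varphi)-\pi_{s_j}(\varphi_j)=-\sum_{i=j+1}^k\int_{s_{i-1}}^{s_i}\operatorname{Cov}_{\pi_s}(\varphi_{i-1},U)\,ds .$$

Under $\pi_s$, the variable $2sQ$ is chi-square with $p$ degrees of freedom and is independent of $l$. So, with $\psi=\varphi_{i-1}$,
$$\operatorname{Cov}(\psi,U)=\operatorname{Cov}(\psi,W)+\mathbb E\Big[\big(\psi(f)-\psi(f^l)\big)\Big(Q-\frac p{2s}\Big)\Big].$$
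By (14), the first term is at most $Ce^{-\delta s}$ in absolute value. Outside an event of probability at most $Ce^{-\delta s}$, we have $l\in\mathcal G$ and $f\in B_l$. By (17) and the Cauchy–Schwarz inequality, the second term is at most $C/s^2$ in absolute value for $s\le s_i$. Integrating,
$$|\pi_{s_k}(\varphi)-\pi_{s_j}(\varphi_j)|\le CT_j .$$

By (14), $\pi_{s_k}(\varphi)\to\mathrm p_0(\varphi)$. Combining this with (16) gives
$$\limsup_k|\mathbb E\varphi(l_k)-\mathrm p_0(\varphi)|\le CT_j$$
for every $j$. Thus the law of $l_k$ converges to the line marginal of $\mathrm p_0$. Lemma 6 gives $f_k-f^{l_k}\to0$, which proves part 1.

**Step 4: Faster cooling traps the chain.** Let $l^\circ$ and $l^*\in\mathcal G$ attain $d^*>0$, and put
$$\mathcal B=\{l:\hat S(l^\circ,l)<W(l^\circ)+d^*\},\qquad U'=U-\min_{\mathcal B}W .$$
Then $l^\circ\in\mathcal B$ and $l^*\notin\mathcal B$. For $l\in\mathcal B$ and $l'\notin\mathcal B$ we have $\max\{U'(f,l),U'(f,l')\}\ge d^*$ for all $f$. Hence, for $s\ge s_0$,
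$$\int e^{-sU'(f,l)}\pi_s(l'\mid f)\,df\le\int e^{-s\max\{U'(f,l),U'(f,l')\}}df\le Ce^{-sd^*}.\tag{18}$$

Let $\lambda$ be the probability measure on $\mathbb R^p\times\mathcal B$ proportional to $e^{-s_0U'}$. Let $\psi_i$ be the probability, given the state at time $i$, that the lines leave $\mathcal B$ during $(i,k]$. Put $a_i=\int\psi_ie^{-t_iU'}d\lambda$, so that $a_k=0$.

We have $\psi_{i-1}=P_{s_i}(1_{\mathcal B^c}+1_{\mathcal B}\psi_i)$. By (15), (18) and the invariance of $\pi_{s_i}$,
$$a_{i-1}^{1/t_{i-1}}\le\big(a_i+Ce^{-s_id^*}\big)^{1/t_i}.$$
With this constant $C$, define
$$\delta_i=d^*-H-C\sum_{i<i'\le k}e^{-Hs_{i'}}/t_{i'} .$$
If $a_i\le e^{-\delta_it_i}$, then
$$a_i+Ce^{-s_id^*}\le e^{-\delta_it_i}(1+Ce^{-Hs_i})\le e^{-\delta_{i-1}t_i}.$$
Backward induction therefore gives $a_j\le e^{-\delta_jt_j}$.

For large $j$ we have $\delta_j\ge(d^*-H)/2$, uniformly in $k$, while $\int e^{-t_jU'}d\lambda\ge cs_j^{-p/2}$. Fix a large $j$ and let $k\to\infty$. The probability of ever leaving $\mathcal B$ after time $j$ is then less than one on a set of positive measure. Since $\mu_j$ has a positive density, part 2 follows. □

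### A.4 Proof of Proposition 5

Activating all lines raises $U$ by at most $m\kappa$. So $S(l,l^1)\le W(l)+m\kappa$ for every $l$, where $l^1\equiv1$. The chain $l,l^1,l^*$ gives the first bound.

For the second we sweep an interface across the lattice, as in the cut-width bounds of Berger et al. [17]. Fix $l$, and let $f^*$ be the image of a global estimate. Let $f$ minimize $V$ on the component of $\{V\le W(l)\}$ that contains $f^l$. Then $f$ is a local minimizer of $V$, and so it is the image of a local MAP estimate.

Every such image satisfies $A(f-h)=-\gamma\sum(u_e^Tf)u_e$. The sum runs over the inactive lines, where $|u_e^Tf|\le\tau$. Hence $\|f-f^*\|_\infty\le\Lambda$.

Let $X$ be an initial segment of the pixels in raster order. At most $2n+2$ line sites cross its boundary. Let $f_X$ equal $f^*$ on $X$ and $f$ elsewhere. By (1),
$$V(f)=\tfrac12(f-h)^TA(f-h)+\sum_e\min\{\tfrac\gamma2(u_e^Tf)^2,\kappa\}+\text{const}.$$
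In $V(f_X)+V(f_{X^c})-V(f)-V(f^*)$, only terms that cross the boundary survive. The quadratic part contributes at most $\Lambda^2\sum_{i\in X,\,j\notin X}A_{ij}\le(2n+2)\Lambda^2\mu$. The line terms contribute at most $2\kappa(2n+2)$. Since $V(f_{X^c})\ge0=V(f^*)$,
$$V(f_X)\le W(l)+(2n+2)(\Lambda^2\mu+2\kappa).$$

Consecutive images $f_X$ differ in one pixel. On the segment between them the quadratic part is convex and only four line terms vary, so $V$ exceeds this bound by at most $4\kappa$. This connects $f^l$ to $f^*$ at the required level.

Finally, for a fixed finitely supported blur, $\mu$ is bounded in $n$. If $\phi<1/4$, the symbol of $A$ is a positive trigonometric polynomial. Its reciprocal has summable Fourier coefficients, so $\|A^{-1}\|_\infty$ is bounded as well. □
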